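\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{{\boldsymbol{w}}}
\newcommand{\W}{{\boldsymbol{W}}}
\newcommand{\X}{{\boldsymbol{X}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{A Convolution Theorem for the Difference in Means under All Allocations of Randomly Sampled Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantiles of the squared error of the difference-in-means estimator in an equally allocated two-arm experiment with $N$ subjects. This \emph{simultaneous tail criterion} was introduced to compare block designs; we compare all designs. We assume that subjects are sampled independently and that responses have bounded fourth moments. The covariate distribution and the response model are otherwise arbitrary and may change with $N$. Our main result is a convolution theorem. Take any finitely supported priors on the model, subject to a spectral condition that can always be met along subsequences. Then the error is asymptotically the imbalance in some leading features plus a Gaussian term that no allocation can change, and this holds for all $2^N$ allocations at once. It follows that, at each fixed level, the normalized minimax quantile is a chi-squared quantile times the smallest worst-case error of linear prediction from about $N$ features, up to an arbitrarily small error and a constant factor in the number of features. For generalized linear models with $p$ Gaussian covariates and $p^J\ll N\ll p^{J+1}$, we obtain the exact asymptotic optimum. It is attained at every fixed level by balancing the polynomials of degree at most $J$, while pairwise matching does not improve on complete randomization. Examples show that neither independent sampling nor the fixed level can be dropped.
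\end{abstract}

\noindent{\it Keywords:} experimental design, optimal design, convolution theorem, tail criterion, pairwise matching, high-dimensional covariates

\section{Background}\label{sec:intro}

An experimenter enrolls $N=2n$ \emph{subjects}, records their \emph{covariates}, and places $n$ of them in a treatment arm $T$ and $n$ in a control arm $C$. The choice is an \emph{allocation} $\w\in\{-1,+1\}^N$, and a rule for making it, random or not, is a \emph{design}. One \emph{response} is then measured per subject. It may be continuous, an incidence, a proportion, a count or an uncensored survival time. The sample average treatment effect is estimated by the difference of the two arm means.

Since an experiment is run only once, \citet{KKA} argued that a design should be judged by a quantile of the squared error, taken jointly over the allocation and the noise. They called this the \emph{simultaneous tail criterion}, regarded its optimization over all designs as intractable, and treated block designs. We show that all designs can be compared when the subjects are a random sample. We first review the designs in question and explain the difficulty.

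\subsection{Historical Designs and Their Limits}

The balanced complete randomization design (BCRD) ignores the covariates. Blocking randomizes within groups of similar subjects, and pairwise matching (PM) does so within groups of two \citep{Greevy}. Other designs act on a numerical measure of imbalance. They include rerandomization \citep{MorganRubin}, greedy pair switching \citep{Krieger}, the Gram--Schmidt walk \citep{Bansal,Harshaw}, and the \emph{perfect balance} design (PB), which uses one optimized allocation and its mirror image.

Comparisons among all designs have mostly concerned the mean squared error (MSE). \citet{Wu} and \citet{Kallus18,Kallus21} studied minimax MSE for fixed subjects. For sampled subjects, \citet{Cytrynbaum} proved lower bounds on the variance of every design over H\"older and Sobolev classes. He also showed that PM cannot be uniformly efficient once the number of covariates is of order $\log N$. His paper is the closest to ours in aim. \citet{Armstrong} extended the semiparametric efficiency bound to general designs. That bound concerns a fixed model, and so it does not reflect the covariate effects that are too complex to balance with $N$ subjects. Limit laws have been found for particular designs. For instance, the error under rerandomization is a Gaussian plus an independent truncated term \citep{LDR}.

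\subsection{The Tradeoff between Typical and Rare Errors}

Building on \citet{Kapelner21} and \citet{Azriel}, \citet{KKA} approximated the quantile by the mean plus a multiple of the standard deviation. They found PM asymptotically best among block designs when the differences of means within pairs vanish. They also reported that the variance of the squared error is four times larger under PB than under PM. This second finding needs correction. The variance computed in their Section A.3 omits a factor $2^2$ from the cross terms, and the two limits agree once it is restored. Thus their comparison does not yet separate the tail criterion from the MSE.

There is reason to expect a separation. A quantile ignores what happens beyond it, so a design might make the error tiny in most experiments and accept a huge error in a few. A lower bound on the variance cannot exclude this. Proposition~\ref{prop:hadamard} below gives fixed covariates for which no design improves the worst-case MSE of BCRD, although one design asymptotically removes the whole effect of the covariates from every fixed quantile.

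We prove that random sampling confines this strategy to about $N$ features of the covariates. The rest of the response contributes a Gaussian error under every allocation (Theorem~\ref{thm:conv}). The statement has the form of the convolution theorem of \citet{Hajek}, with designs in place of estimators, but it requires no regularity of the design. We deduce two-sided bounds on the minimax quantile (Theorem~\ref{thm:minimax}), and its exact limit for generalized linear models with many Gaussian covariates (Theorem~\ref{thm:glm}).

Theorem~\ref{thm:conv} is also related to projection pursuit. Most projections of a well-spread point cloud are nearly Gaussian \citep{DF}, and all of them are when the points are independent Gaussians that far outnumber the dimension \citep{BKN}. Our cloud has one point for each possible response function. All its points are computed from the same $N$ subjects, so they are not independent.

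Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:methods} states the results, Section~\ref{sec:examples} works out examples and Section~\ref{sec:discussion} lists what remains open. The proofs of the theorems are in the Supplementary Materials.

\section{Problem Setup}\label{sec:setup}

Subject $i$ has covariates $X_i$, which take values in an arbitrary measurable space, and potential responses $Y_{T,i}$ and $Y_{C,i}$. Write $\X=(X_1,\ldots,X_N)$ and $V_i:=Y_{T,i}+Y_{C,i}$. The estimand is $\tau:=N^{-1}\sum_i(Y_{T,i}-Y_{C,i})$. Under equal allocation the difference in means $\hat\tau$ satisfies
\begin{equation}\label{eq:error}
\sqrt N(\hat\tau-\tau)=T_\w:=N^{-1/2}\sum_{i=1}^N w_iV_i .
\end{equation}
We define $T_\w$ by this formula for every sign vector $\w$. A \emph{response model} is a set $\Omega$ of conditional laws $\omega$ of $(Y_T,Y_C)$ given $X$.

\begin{assumption}\label{ass:iid}
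The subjects are independent and identically distributed, with covariate law $P$ and an unknown conditional law $\omega\in\Omega$.
\end{assumption}

\begin{assumption}\label{ass:moment}
$\E_\omega V^4\le 1$ for all $\omega\in\Omega$.
\end{assumption}

\begin{assumption}\label{ass:design}
A design $\W$ is a function of $\X$ and of independent random numbers, and $\sum_iW_i=0$.
\end{assumption}

The constant in Assumption~\ref{ass:moment} only fixes the unit of measurement. Assumption~\ref{ass:design} allows the design to know $P$ and $\Omega$, to be deterministic, and to use unlimited computation. These three assumptions are in force throughout, except in Proposition~\ref{prop:hadamard}. In asymptotic statements $N\to\infty$, and both $P$ and $\Omega$ may change with $N$.

Let $f_\omega(x):=\E_\omega[V\mid X=x]$ be the mean function, $Z:=V-f_\omega(X)$ the noise and $\rho_\omega:=\E_\omega Z^2$ its variance. For a finite-dimensional space of features $L\subset L_2(P)$ and a real number $m\ge0$, put
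\begin{equation}\label{eq:width}
r_\omega(L):=\min_{g\in L}\E_\omega\big(V-g(X)\big)^2=\rho_\omega+\dist^2(f_\omega,L),
\qquad
v_m:=\inf_{\dim L\le m}\ \sup_{\omega\in\Omega}r_\omega(L).
\end{equation}
Thus $v_m\in[0,1]$ is the worst-case error of linear prediction from the best $m$ features. Without noise it is the squared Kolmogorov width of the set of mean functions. Finally, $G$ denotes a standard normal variable independent of everything else, and $\chi^2_q$ is the $q$-quantile of $G^2$.

\section{Analyzing Designs}\label{sec:methods}

\subsection{MSE Criterion}

Lower bounds on the MSE are usually proved by averaging $T_\w^2$ over a prior and bounding the result for every $\w$. The next example shows that such a bound need not carry over to quantiles. A similar effect is known for randomized quadrature \citep{PanOwen}.

\begin{proposition}\label{prop:hadamard}
Let $\boldsymbol 1,\boldsymbol h_1,\ldots,\boldsymbol h_{N-1}$ be the columns of a Hadamard matrix of order $N$. Fix an $N\times p$ covariate matrix $(x_{ij})$ whose columns are $\boldsymbol h_1,\ldots,\boldsymbol h_{N-1}$, each repeated equally often. Let $V_i=x_{ij}+Z_i$, where $j$ is unknown and the $Z_i$ are independent $\mathcal N(0,\rho)$.
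\begin{enumerate}
\item[(a)] Every equally allocated design has $\max_j\E T_\W^2\ge\rho+N/(N-1)$, with equality for BCRD.
\item[(b)] The design that is uniform on $\{\pm\boldsymbol h_1,\ldots,\pm\boldsymbol h_{N-1}\}$ has the same covariance matrix as BCRD. Under it, the $q$-quantile of $T_\W^2$ tends to $\rho\chi^2_q$ for every $q\in(0,1)$, uniformly in $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $(N-1)^{-1}\sum_l\boldsymbol h_l\boldsymbol h_l^\top=(N\boldsymbol I-\boldsymbol 1\boldsymbol 1^\top)/(N-1)$ is the covariance matrix of BCRD. Its quadratic form equals $N^2/(N-1)$ at every balanced sign vector, which gives (a). In (b), $\W$ is orthogonal to the active covariate with probability $1-1/(N-1)$, and then $T_\W$ is $\mathcal N(0,\rho)$.
\end{proof}

\subsection{Simultaneous Quantile Criterion}

We use the exact quantile rather than an approximation by moments:
\[
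Q_q(\W,\omega):=\inf\big\{y:\Prob_\omega\big(N(\hat\tau-\tau)^2\le y\big)\ge q\big\},
\qquad
Q_q^*:=\inf_\W\ \sup_{\omega\in\Omega}Q_q(\W,\omega).
\]
The probability is over the allocation, the noise and the draw of the subjects. \citet{KKA} hold the covariates fixed. Our convolution theorem and the lower bound derived from it also hold in that conditional sense, with probability tending to one.

\subsubsection{Every Allocation Leaves a Gaussian Error}

Let $\pi$ be a finitely supported prior on $\Omega$, which may change with $N$. The kernel $\E_\pi[f_\omega(x)f_\omega(x')]$ defines an operator on $L_2(P)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$, whose sum is at most one. Let $L_m$ be the span of its first $m$ eigenfunctions, omitting those with eigenvalue zero. We cut the spectrum at an integer $m=m_N\ge0$ such that
\begin{equation}\label{eq:cut}
N\lambda_{m+1}\to0
\qquad\text{and}\qquad
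\lim_{A\to\infty}\ \limsup_{N\to\infty}\sum_{AN<k\le m}\lambda_k=0 .
\end{equation}
The second condition is automatic if $m=O(N)$. Moreover, every sequence of priors has a subsequence along which Equation~\ref{eq:cut} holds whenever $m/N\to\infty$ slowly enough (Lemma~\ref{lem:cut}). Let $a_\omega$ be the orthogonal projection of $f_\omega$ on $L_m$, and define
\[
I_\w(\omega):=N^{-1/2}\sum_{i=1}^Nw_i\,a_\omega(X_i),
\qquad
\sigma_\omega^2:=r_\omega(L_m).
\]
The first quantity is the imbalance in the leading features. The second does not depend on the allocation.

\begin{theorem}[Convolution theorem]\label{thm:conv}
Suppose that Assumptions~\ref{ass:iid} and~\ref{ass:moment} and Equation~\ref{eq:cut} hold, and draw $\omega$ from $\pi$ independently of $\X$. Let $d$ be the L\'evy distance. Then
\[
\max_{\w\in\{-1,+1\}^N}
d\Big(\operatorname{Law}\big(T_\w\mid\X\big),\ \operatorname{Law}\big(I_\w(\omega)+\sigma_\omega G\mid\X\big)\Big)\longrightarrow0
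\quad\text{in probability.}
\]
\end{theorem}

The maximum is taken after the covariates are drawn. The theorem therefore covers every design, including PB for any measure of imbalance. A design may give $I_\w$ any shape it can, but the Gaussian term is then added to it.

The content lies in the part of $\sigma_\omega^2$ that comes from the \emph{observed} covariates. For example, take no noise, $m=0$, and $f_\omega(x)$ equal to the $(x,\omega)$ entry of a Hadamard matrix of order $M$, with $P$ and $\pi$ uniform. The theorem says that if $N=o(M)$ rows are drawn at random, then with high probability \emph{all} $2^N$ normalized signed sums of these rows have a nearly standard normal histogram.

The proof reveals the subjects one at a time, as in Lindeberg's proof of the central limit theorem. It sets aside each subject who is noticeably correlated, under $\pi$, with the sum built so far. For a given allocation, the probability of setting aside more than a vanishing fraction of the subjects is far below $2^{-N}$, so a union bound applies. A separate inequality shows that no small set of subjects matters, however it is chosen.

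\subsubsection{Linear Prediction Governs the Minimax Tail}\label{subsec:minimax}

Shifting a centered Gaussian can only lower the probability of a symmetric interval. Theorem~\ref{thm:conv} thus bounds every quantile from below, and an explicit design gives the other side.

\begin{theorem}\label{thm:minimax}
For every $q\in(0,1)$ and $\epsilon>0$ there is a constant $A=A(q,\epsilon)$ with the following property. For every even $N\ge A$, every $P$ and every $\Omega$, under Assumptions~\ref{ass:iid}--\ref{ass:design},
\[
\chi^2_q\,(v_{AN}-\epsilon)\ \le\ Q_q^*\ \le\ \chi^2_q\,(v_{N/A}+\epsilon).
\]
\end{theorem}

The two sides differ appreciably only if the prediction error drops between $N/A$ and $AN$ features. We call such a sample size \emph{critical}. A given model can be critical on only a bounded number of orders of magnitude of $N$, because $v_m$ is monotone and hence $\int_0^\infty(v_{x/A}-v_{Ax})\,dx/x\le2\log A$.

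The upper bound is attained by the following design, denoted $D(L)$. Its input is a feature space $L$ of dimension at most $m$, where $\alpha:=(m+1)/N\le2^{-8}$. Put $\eta:=\alpha^{1/8}$ and $B:=\lceil\alpha^{-1/2}\rceil$.
\begin{enumerate}
\item Couple subject $2j-1$ with subject $2j$, ignoring the covariates. Split the $n$ couples into $B$ batches whose sizes differ by at most one.
\item In a batch of $k$ couples, let $\Pi$ be the $k\times k$ orthogonal projection on the space of vectors $\big(g(X_{2j-1})-g(X_{2j})\big)_j$ with $g\in L$. Let $\boldsymbol c_j$ be the $j$th row of $\Pi$ if the leverage $\Pi_{jj}$ is at most $\eta^2$, and zero otherwise.
\item Independently in each batch, run the Gram--Schmidt walk on the vectors $(\sqrt{1-\eta}\,\boldsymbol e_j,\ \eta^{-1/2}\boldsymbol c_j)$, where $\boldsymbol e_j$ is the $j$th coordinate vector. It returns signs $U_j$. Set $W_{2j-1}=U_j$ and $W_{2j}=-U_j$.
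\end{enumerate}
This design runs in polynomial time given $L$ and treats each subject with probability one half. It is an adaptation of the design of \citet{Harshaw}, which \citet{Cytrynbaum} also combines with pairs. The batches serve to make its error asymptotically normal.

\begin{corollary}\label{cor:exact}
Suppose that $v_m\to v$ and $v_M\to v$ for some sequences with $m/N\to0$ and $M/N\to\infty$. Then $Q_q^*\to v\chi^2_q$ for every $q\in(0,1)$. Moreover,
\[
\inf_\W\ \sup_{\omega\in\Omega}\E_\omega\,\ell\big(\sqrt N|\hat\tau-\tau|\big)\longrightarrow\E\,\ell\big(\sqrt v\,|G|\big)
\]
for every continuous nondecreasing loss $\ell\ge0$ of at most quadratic growth. All these limits are attained by the one design $D(L)$, for any $L$ with $\dim L=o(N)$ and $\sup_\omega r_\omega(L)\to v$.
\end{corollary}

For randomly sampled subjects and noncritical sample sizes, one design is therefore asymptotically minimax for the MSE and for every fixed quantile.

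\subsubsection{PM is Not Optimal with Many Covariates}\label{subsec:glm}

Let $X\sim\mathcal N(\boldsymbol 0,\boldsymbol I_p)$, and suppose that the responses depend on $X$ only through $\theta^\top X$, for an unknown unit vector $\theta$. Call the conditional law of $(Y_T,Y_C)$ given $\theta^\top X$ a \emph{specification}. It ranges over a family $\mathcal G$ that does not change with $N$ and has uniformly bounded $\E V^4$. This covers the linear, log odds and log linear models of \citet{KKA}, for all five response types, when the coefficient vector has bounded norm.

For each specification write $\E[V\mid\theta^\top X=y]=\sum_{j\ge0}c_jH_j(y)$, where the $H_j$ are the orthonormal Hermite polynomials, and let $\rho$ be its noise variance. Define
\[
\gamma_J:=\sup_{\mathcal G}\Big(\rho+\sum_{j>J}c_j^2\Big).
\]

\begin{theorem}\label{thm:glm}
In this model, fix an integer $J\ge0$ and suppose that $p^J/N\to0$ and $p^{J+1}/N\to\infty$. For every $q\in(0,1)$:
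\begin{enumerate}
\item[(a)] $Q_q^*\to\gamma_J\chi^2_q$. The limit is attained by $D(L)$, where $L$ is the space of polynomials of degree at most $J$.
\item[(b)] Every sequence of block designs has $\liminf\sup_\omega Q_q(\W,\omega)\ge\gamma_0\chi^2_q$, which is the limit under BCRD. The blocks may have any even sizes and may be formed from the covariates in any way.
\end{enumerate}
\end{theorem}

The optimal design needs neither the coefficients, nor the link, nor the response type. If $\mathcal G$ consists of one specification with a monotone nonconstant mean, then $c_1\ne0$, and PM is strictly suboptimal for every $J\ge1$. The same dependence on the polynomial degree appears in the prediction error of kernel regression \citep{GMMM}.

\section{Illustrations}\label{sec:examples}

The limits above are explicit, so we evaluate them instead of simulating.

\subsection{Comparing the Optimal Design with Block Designs}

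Table~\ref{tab:glm} lists four specifications, each with no treatment effect and with conditionally independent potential responses. For the two log linear models we use $e^{y-1/2}=\sum_jH_j(y)/\sqrt{j!}$. For the probit model we use $\sum_{j\ge1}c_j^2t^j=(2/\pi)\arcsin(t/2)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll|rrrr|r}
Response type & Distribution & Mean in each arm & $\gamma_0$ & $\gamma_1$ & $\gamma_2$ & $\gamma_3$ & $\rho$\\ \hline
Continuous & Normal, variance 1 & $y$ & 6 & 2 & 2 & 2 & 2\\
Incidence & Bernoulli & $\Phi(y)$ & 0.667 & 0.348 & 0.348 & 0.335 & 0.333\\
Count & Poisson & $2e^{y-1/2}$ & 31.49 & 15.49 & 7.49 & 4.83 & 4\\
Survival & Exponential & $e^{y-1/2}/2$ & 3.08 & 2.08 & 1.58 & 1.41 & 1.36\\ \hline
\end{tabular}
\caption{The constants of Theorem~\ref{thm:glm}, with $y=\theta^\top x$. When $p^J\ll N\ll p^{J+1}$, the minimax quantile tends to $\gamma_J\chi^2_q$, and no block design does better than $\gamma_0\chi^2_q$.}
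\label{tab:glm}
\end{table}

For the count response with $N^{1/3}\ll p\ll N^{1/2}$, each worst-case quantile of the squared error under PM is asymptotically more than four times the optimum. The optimum is itself almost twice the value due to the noise alone.

\subsection{Random Sampling and a Fixed Level are Both Needed}\label{subsec:needed}

Return to the model $V_i=X_{ij}+Z_i$ of Proposition~\ref{prop:hadamard}, with $p/N\to\infty$, but let all the $X_{ij}$ be independent fair signs. The $p$ mean functions are orthonormal, so $\rho+1-m/p\le v_m\le\rho+1$. Corollary~\ref{cor:exact} gives $Q_q^*\to(\rho+1)\chi^2_q$. For the Hadamard covariates the limit $\rho\chi^2_q$ was attainable. The lower bound thus depends on how the subjects were obtained.

Keep the covariates independent and now let $q$ approach one. Whatever the covariates, randomizing within arbitrary couples and applying Hoeffding's inequality shows that some balanced $\w$ has $N^{-1/2}|\sum_iw_iX_{ij}|\le2\sqrt{\log(4p)}$ for all $j$. Hence $\sqrt{Q_q^*}\le2\sqrt{\log(4p)}+(\rho\chi^2_q)^{1/2}$. If $\chi^2_q/\log p\to\infty$, then $Q_q^*\le(\rho+o(1))\chi^2_q$, and the lower bound again fails.

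\section{Discussion}\label{sec:discussion}

The simultaneous tail criterion rewards a design that concentrates its error in rare experiments. When the subjects are sampled at random, this can be done only within about $N$ features of the covariates. Outside the critical sample sizes, the best worst-case tail at every fixed level is obtained by balancing $o(N)$ well-chosen features. Since $v_m\ge\sup_\omega\rho_\omega$, the lower bound also shows that PM is minimax among all designs whenever it reduces the error to the noise alone. Theorem~\ref{thm:glm} shows how far it can fall short with many covariates.

Several questions remain. We do not determine the optimum at critical sample sizes, such as $p\asymp N$ in a linear model, and the tail criterion and the MSE may favor different designs there. The constant $A(q,\epsilon)$ comes from a compactness argument and is not explicit. Section~\ref{subsec:needed} shows that it must grow as $q\to1$, and we do not know how fast. Finally, our bounds concern the difference in means under equal allocation. They do not apply to estimators or sequential designs that learn the mean function from observed responses.

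\appendix
\pagebreak
\begin{center}\Large Supplementary Materials\end{center}

\section{Technical Proofs}

\subsection{Bounds that Hold for All Signs}\label{app:signs}

Sections~\ref{app:signs}--\ref{app:conv} assume the hypotheses of Theorem~\ref{thm:conv}. In them, $\E_\pi$ averages over $\omega$ with the covariates held fixed, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to the finite-dimensional space $L_2(\pi)$. The symbol $\Eb$ averages over independent $\omega\sim\pi$ and $x\sim P$.

The singular value decomposition gives
\[
f(\omega,x):=f_\omega(x)=\sum_k\sqrt{\lambda_k}\,\phi_k(\omega)e_k(x),
\]
a finite sum in which the $\phi_k$ are orthonormal in $L_2(\pi)$ and the $e_k$ are orthonormal in $L_2(P)$. Write $f=a+h$, where $a(\omega,x)=a_\omega(x)$ collects the terms with $k\le m$. For any such function $g(\omega,x)$ and any $u\in[-1,1]^N$, put
\[
g_j:=g(\cdot,X_j),\qquad S_u(g):=N^{-1/2}\sum_{j=1}^Nu_jg_j .
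\]
These are functions of $\omega$, and $I_\w=S_\w(a)$. By orthogonality, $\|h_j\|\le\|f_j\|$ almost surely. For each $\omega$, the functions $a(\omega,\cdot)$ and $h(\omega,\cdot)$ are orthogonal in $L_2(P)$ and have norm at most one. With $s^2(\omega):=\int h(\omega,x)^2dP(x)$, we have $\sigma_\omega^2=\rho_\omega+s^2(\omega)\le1$.

By Equation~\ref{eq:cut} we may choose numbers $\kappa=\kappa_N\in(0,1)$ tending to zero with $N\lambda_{m+1}\le\kappa^2$ for large $N$. Then
\begin{equation}\label{eq:flat}
N\,\E\big|\E_\pi[\psi h_1]\big|^2\le\kappa^2\|\psi\|^2
\end{equation}
for every nonrandom $\psi$, real or complex. Put $\delta:=(\log(1/\kappa))^{-1/2}$, which also tends to zero.

The first lemma uses decoupling, as in the analysis of random submatrices by \citet{RV}.

\begin{lemma}\label{lem:frame}
Let $g_1,\ldots,g_N$ be independent and identically distributed real random elements of $L_2(\pi)$. Suppose that $\E\|g_1\|^2\le s_0^2$ and that $N\E\ip{\psi}{g_1}^2\le\kappa_0^2\|\psi\|^2$ for all $\psi$. Then, with suprema over $u\in[-1,1]^N$,
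\[
\E\sup_u\|S_u(g)\|\le\kappa_0+2s_0,
\qquad
\E\sup_u\Big|\,\|S_u(g)\|^2-\frac1N\sum_ju_j^2\|g_j\|^2\Big|\le4\kappa_0(\kappa_0+4s_0).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S\subset\{1,\ldots,N\}$, and let $K$ be a nonrandom subset of the ball of radius $R$. Put $\xi:=N^{-1/2}\sum_{j\in\mathcal S}\varepsilon_jg_j$, where the $\varepsilon_j$ are independent fair signs, so that $\E\|\xi\|\le s_0$. Each $|\ip{\psi}{g_j}|$ with $\psi\in K$ has mean at most $\kappa_0R/\sqrt N$. Center these variables and symmetrize. Then remove the absolute values by the contraction principle, which states that $\E\sup_t\sum_j\varepsilon_j|t_j|\le\E\sup_t\sum_j\varepsilon_jt_j$ over any bounded set of vectors $t$ \citep[Chapter 4]{LT}. This gives
\begin{equation}\label{eq:contraction}
\E\sup_{\psi\in K}N^{-1/2}\sum_{j\in\mathcal S}|\ip{\psi}{g_j}|\le\kappa_0R+2\,\E\sup_{\psi\in K}\ip{\psi}{\xi}.
\end{equation}
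Taking all the indices and the unit ball proves the first claim.

For the second, let $\mathcal S$ be a uniformly random subset, and let $u_{\mathcal S}$ be $u$ with the entries outside $\mathcal S$ set to zero. Then
\[
\frac1N\sum_{i\ne j}u_iu_j\ip{g_i}{g_j}=4\,\E_{\mathcal S}\ip{S_{u_{\mathcal S}}(g)}{S_{u_{\mathcal S^c}}(g)} .
\]
Fix $\mathcal S$, condition on the $g_j$ with $j\notin\mathcal S$, and apply Equation~\ref{eq:contraction} to $K=\{S_{u_{\mathcal S^c}}(g):u\in[-1,1]^N\}$. By the first claim, the radius of $K$ has mean at most $\kappa_0+2s_0$. Also $\sup_{\psi\in K}\ip{\psi}{\xi}=N^{-1/2}\sum_{j\notin\mathcal S}|\ip{g_j}{\xi}|$. Since $\xi$ is independent of these $g_j$, this has mean at most $\kappa_0s_0$. The total is at most $4\{\kappa_0(\kappa_0+2s_0)+2\kappa_0s_0\}$.
\end{proof}

We record three consequences. First,
\[
\Gamma:=\sup_u\|S_u(h)\|=O_P(1).
\]
Second, small sets of subjects do not matter:
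\begin{equation}\label{eq:small}
\Delta_1:=\max_{|\mathcal S|\le\delta N}\frac1N\sum_{j\in\mathcal S}\|h_j\|^2=o_P(1),
\qquad
\Delta_2:=\max_{|\mathcal S|\le\delta N}\ \sup_u\|S_{u_{\mathcal S}}(h)\|=o_P(1).
\end{equation}
Indeed, $\Delta_1^2\le\delta N^{-1}\sum_j\|f_j\|^4$ by the Cauchy--Schwarz inequality, and $\E\|f_1\|^4\le1$. The second part of Lemma~\ref{lem:frame} then gives $\Delta_2^2\le\Delta_1+o_P(1)$.

Third, for an integer $A\ge2$ write $a=a'+a''$, where $a'$ collects the terms with $k\le\min(m,AN)$. Every $S_u(a')$ lies in the nonrandom space $\mathcal U_A:=\operatorname{span}\{\phi_k:k\le AN\}$. Since $\lambda_k\le1/k$, Lemma~\ref{lem:frame} shows that $\Xi_A:=\sup_u\|S_u(a'')\|$ has mean at most $A^{-1/2}+2(\sum_{AN<k\le m}\lambda_k)^{1/2}$. By Equation~\ref{eq:cut},
\begin{equation}\label{eq:middle}
\lim_{A\to\infty}\ \limsup_{N\to\infty}\E\,\Xi_A=0 .
\end{equation}

Call a sequence $\psi_1,\ldots,\psi_N$ of complex functions of $\omega$ \emph{predictable} if $\|\psi_j\|\le1$ and $\psi_j$ is determined by $X_1,\ldots,X_{j-1}$. Call subject $j$ \emph{exceptional} for the sequence if $|\E_\pi[\psi_jh_j]|>\sqrt{\kappa/N}$.

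\begin{lemma}\label{lem:exceptional}
Fix $C>0$ and a family of at most $e^{CN}$ predictable sequences. With probability tending to one, none of them has more than $\delta N$ exceptional subjects.
\end{lemma}

\begin{proof}
By Equation~\ref{eq:flat} and Markov's inequality, subject $j$ is exceptional with probability at most $\kappa$, given the earlier subjects. A given set of more than $\delta N$ subjects is therefore wholly exceptional with probability at most $\kappa^{\delta N}=e^{-N/\delta}$. There are at most $2^N$ sets, and $e^{CN}2^Ne^{-N/\delta}\to0$.
\end{proof}

In particular, let $\Psi$ be a nonrandom family of at most $e^{CN}$ functions of norm at most one. Apply the lemma to the constant sequences and separate the exceptional subjects from the others. With probability tending to one,
\begin{equation}\label{eq:decorrelate}
\max_{\psi\in\Psi}\ \max_\w\big|\E_\pi[\psi S_\w(h)]\big|\le\sqrt\kappa+\Delta_2 .
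\end{equation}

\subsection{The Residual Satisfies Lindeberg's Condition}

Projection does not preserve fourth moments, so Assumption~\ref{ass:moment} does not directly control large values of $h$. Let $\zeta(y):=y^2\min(1,|y|/\sqrt N)$.

\begin{lemma}\label{lem:lindeberg}
$\Eb\,\zeta(h)\to0$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be a vector of independent fair signs, and define
\[
\nu(\omega):=\Big(\int\cos\big(a(\omega,x)/\sqrt N\big)\,dP(x)\Big)^{N-1}\ge\Big(1-\frac1{2N}\Big)^{N-1}\ge\frac12,
\qquad
F:=\Big\langle\frac{\sin S_\varepsilon(a)}{\nu},\,S_\varepsilon(h)\Big\rangle .
\]
We first show that $\E F\to0$. Fix $A$. Since $\E\|S_\varepsilon(a')\|^2\le1$, with probability at least $1-A^{-2}$ the function $S_\varepsilon(a')$ lies in the ball of radius $A$ in $\mathcal U_A$. This ball has a $(1/A)$-net $\mathcal B$ with at most $(1+2A^2)^{AN}$ points. On that event,
\[
|F|\le\max_{b\in\mathcal B}\big|\ip{\sin(b)/\nu}{S_\varepsilon(h)}\big|+2\,(A^{-1}+\Xi_A)\,\Gamma .
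\]
The first term is $o_P(1)$ by Equation~\ref{eq:decorrelate}, applied to the functions $\sin(b)/(2\nu)$. Letting $N\to\infty$ and then $A\to\infty$ shows that $F=o_P(1)$. Also $\E F^2\le4\E\|S_\varepsilon(h)\|^2\le4$, so $\E F\to0$.

Next we compute $\E F$. Averaging over $\varepsilon_1$ turns $\varepsilon_1\sin(z+\varepsilon_1y)$ into $\cos z\,\sin y$. Take $y=a_1/\sqrt N$, and let $z$ be the sum of the other $N-1$ terms of $S_\varepsilon(a)$. For fixed $\omega$, the variable $z$ is independent of $X_1$ and $\E\cos z=\nu(\omega)$. By symmetry among the subjects,
\[
\E F=\Eb\big[h\sqrt N\sin(a/\sqrt N)\big].
\]
Put $g:=a-\sqrt N\sin(a/\sqrt N)$. Since $\Eb[ha]=0$, we get $\Eb[hg]=-\E F\to0$. The inequality $|y-\sin y|\le2|y|^{3/2}$ and H\"older's inequality give
\[
\Eb|fg|\le2N^{-1/4}(\Eb f^4)^{1/4}(\Eb a^2)^{3/4}\le2N^{-1/4}.
\]
Hence $\Eb[ag]=\Eb[fg]-\Eb[hg]\to0$. Because $1-(\sin y)/y\ge\min(1,y^2)/7$, we have $ag\ge a^2\min(1,a^2/N)/7$. The Cauchy--Schwarz inequality now yields $\Eb\,\zeta(a)\le(7\,\Eb[ag])^{1/2}\to0$. Finally, $\Eb\,\zeta(f)\le N^{-1/2}$ and $\zeta(f-a)\le8\zeta(f)+8\zeta(a)$.
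\end{proof}

\subsection{A Central Limit Theorem for All Allocations}

\begin{lemma}\label{lem:clt}
Fix $t\in\R$ and $C>0$. Let $\Psi$ be a nonrandom family of at most $e^{CN}$ complex functions of $\omega$, each bounded by one in modulus. Then
\[
\max_{\psi\in\Psi}\ \max_\w\Big|\E_\pi\Big[\psi\big(e^{\ii tS_\w(h)}-e^{-t^2s^2/2}\big)\Big]\Big|=o_P(1).
\]
\end{lemma}

\begin{proof}
Fix $\psi$ and $\w$. We build a running sum $M_j$ and a running sum of squares $R_j$, both functions of $\omega$, that skip the exceptional subjects. Start from $M_0=R_0=0$ and put
\[
\Lambda_j:=\exp\Big(\ii tM_j-\frac{t^2}2(s^2-R_j)_+\Big),\qquad\psi_j:=\psi\Lambda_{j-1}.
\]
Set $u_j:=0$ if $|\E_\pi[\psi_jh_j]|>\sqrt{\kappa/N}$, and $u_j:=w_j$ otherwise. Note that $u_j$ does not depend on $\omega$. Then set
\[
y_j:=u_jh_j/\sqrt N,\qquad M_j:=M_{j-1}+y_j,\qquad R_j:=R_{j-1}+y_j^2 .
\]
The sequence $(\psi_j)$ is predictable, and there are at most $2^Ne^{CN}$ such sequences. By Lemma~\ref{lem:exceptional} we may work on the event that, for every $\psi$ and $\w$, at most $\delta N$ of the $u_j$ vanish.

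Let $d_j:=(s^2-R_{j-1})_+-(s^2-R_j)_+$. Then $0\le d_j\le\min(y_j^2,1)$ and $\Lambda_j=\Lambda_{j-1}\exp(\ii ty_j+t^2d_j/2)$. For a constant $C_t$ that depends only on $t$,
\[
\big|\exp(\ii ty_j+t^2d_j/2)-1-\ii ty_j\big|\le C_t\,y_j^2\min(1,|y_j|)+\frac{t^2}2(y_j^2-d_j).
\]
For $|y_j|\le1$ this is Taylor's formula. For $|y_j|>1$ the left side is at most $e^{t^2/2}+1+|ty_j|$.

Now sum the increments of $\E_\pi[\psi\Lambda_j]$. By the choice of $u_j$, each linear term satisfies $|\E_\pi[\psi_jy_j]|\le\sqrt\kappa/N$. Also $\sum_j(y_j^2-d_j)=(R_N-s^2)_+$. Therefore
\[
\big|\E_\pi[\psi(\Lambda_N-\Lambda_0)]\big|\le|t|\sqrt\kappa+\frac{C_t}N\sum_j\E_\pi\zeta(h_j)+\frac{t^2}2\E_\pi(R_N-s^2)_+ .
\]
Here $\Lambda_0=e^{-t^2s^2/2}$, and
\[
\big|\Lambda_N-e^{\ii tS_\w(h)}\big|\le\frac{t^2}2(s^2-R_N)_++|t|\,|S_{\w-u}(h)| .
\]
The vector $\w-u$ is supported on the exceptional subjects. With Equation~\ref{eq:small}, the quantity in the lemma is thus at most
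\[
|t|(\sqrt\kappa+\Delta_2)+\frac{C_t}N\sum_j\E_\pi\zeta(h_j)+\frac{t^2}2\Big(\Delta_1+\E_\pi\Big|\frac1N\sum_jh_j^2-s^2\Big|\Big).
\]
This bound involves neither $\psi$ nor $\w$. Its second term is $o_P(1)$ by Lemma~\ref{lem:lindeberg}. For the last average, split $h_j^2$ according to whether $|h_j|\le\sqrt N$. A variance bound for the first part and a first moment bound for the second give
\[
\E\,\E_\pi\Big|\frac1N\sum_jh_j^2-s^2\Big|\le\big(\Eb\,\zeta(h)\big)^{1/2}+2\,\Eb\,\zeta(h)\to0 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We use the following standard consequence of Lindeberg's replacement method. If $\xi_1,\xi_2,\ldots$ are finitely many independent centered variables, then
\begin{equation}\label{eq:lyapunov}
\Big|\E\exp\Big(\ii t\sum_j\xi_j\Big)-\exp\Big(-\frac{t^2}2\sum_j\E\xi_j^2\Big)\Big|\le|t|^3\sum_j\E|\xi_j|^3 .
\end{equation}

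\emph{Adding the noise.} Write $T_\w=I_\w+D_\w$, where $D_\w:=S_\w(h)+N^{-1/2}\sum_jw_jZ_j$. Let $\E^\X$ denote expectation given $\X$. Given $\X$ and $\omega$, the $Z_j$ are independent and centered. Let $\hat\rho$ be the average of their conditional variances. Since $\E_\omega Z^4\le16$, we have $\E|\hat\rho-\rho_\omega|\le4/\sqrt N$. The bound in Equation~\ref{eq:lyapunov} does not depend on the signs, so
\[
\max_\w\E_\pi\Big|\E\Big[\exp\Big(\ii tN^{-1/2}\sum_jw_jZ_j\Big)\,\Big|\,\X,\omega\Big]-e^{-t^2\rho_\omega/2}\Big|=o_P(1).
\]
Let $\mathcal B$ be any nonrandom family of $e^{O(N)}$ real functions of $\omega$. Lemma~\ref{lem:clt}, applied to the functions $\exp(\ii tb(\omega)-t^2\rho_\omega/2)$, now shows that for each $t$,
\begin{equation}\label{eq:cf}
\max_{b\in\mathcal B}\ \max_\w\big|\E^\X e^{\ii t(b+D_\w)}-\E e^{\ii t(b+\sigma G)}\big|=o_P(1).
\end{equation}
Moreover, for every $\w$,
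\[
\E^\X D_\w^2+\E(\sigma G)^2\le\Gamma_1:=\Gamma^2+\E_\pi\hat\rho+1=O_P(1).
\]

\emph{Adding the imbalance.} Fix $\epsilon\in(0,1)$. Let $\varphi$ equal one on $(-\infty,0]$, equal zero on $[\epsilon,\infty)$, and be linear in between. For a real function $b$ of $\omega$, put
\[
\mathcal E_\w(b):=\big|\E^\X\varphi(b+D_\w)-\E^\X\varphi(b+\sigma G)\big| .
\]
If $\mathcal E_\w(I_\w-y)\le\epsilon$ for all real $y$, then the L\'evy distance in the theorem is at most $\epsilon$. It is therefore enough to prove that $\max_\w\sup_y\mathcal E_\w(I_\w-y)=o_P(1)$. The function $I_\w$ depends on the sample, so we reduce it to a nonrandom family. Fix $A\ge2$ and make four replacements.
\begin{enumerate}
\item Replace $I_\w-y$ by $S_\w(a')-y$. This changes $\mathcal E_\w$ by at most $2\Xi_A/\epsilon$. The new function lies in the span of $\mathcal U_A$ and the constants, a nonrandom space of dimension at most $AN+1$.
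\item Truncate the function to $[-A,A]$. This leaves $\varphi(b+z)$ unchanged when $|z|\le A-1$. By Markov's inequality it changes $\mathcal E_\w$ by at most $\Gamma_1/(A-1)^2$.
\item A class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has a $\beta$-net in $L_1(\pi)$ with at most $e(k+1)(2e/\beta)^k$ elements \citep[Corollary 3]{Haussler}. A linear space has pseudo-dimension equal to its dimension, and truncation does not increase it. So the truncated functions have a nonrandom $(1/A)$-net $\mathcal B$ of size $e^{O(N)}$, whose elements are bounded by $A$. Passing to this net changes $\mathcal E_\w$ by at most $2/(\epsilon A)$.
\item Replace $\varphi$ by a trigonometric polynomial that is bounded by $2$ and lies within $1/A$ of $\varphi$ on $[-2A,2A]$. This changes $\mathcal E_\w$ by at most $2/A+3\Gamma_1/A^2$.
\end{enumerate}
The polynomial does not depend on $N$, so what remains is $o_P(1)$ uniformly in $\w$ and $b\in\mathcal B$, by Equation~\ref{eq:cf}. Let $N\to\infty$ and then $A\to\infty$, and use Equation~\ref{eq:middle}. \qed

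\subsection{The Lower Bound}

\begin{lemma}\label{lem:cut}
Every sequence of finitely supported priors has a subsequence, and integers $A_N\to\infty$, along which Equation~\ref{eq:cut} holds whenever $m/N\to\infty$ and $m\le A_NN$.
\end{lemma}

\begin{proof}
Let $t_N(A):=\sum_{k>AN}\lambda_k\in[0,1]$. By a diagonal argument, pass to a subsequence along which $t_N(A)\to t(A)$ for every integer $A\ge1$. The numbers $t(A)$ decrease to a limit $t_\infty$. Choose $A_N\to\infty$ so slowly that $t_N(A_N)\to t_\infty$. For $m$ as in the statement, $N\lambda_{m+1}\le N/m\to0$ and
\[
\limsup_N\sum_{AN<k\le m}\lambda_k\le\lim_N\big(t_N(A)-t_N(A_N)\big)=t(A)-t_\infty .
\]
The right side tends to zero as $A\to\infty$.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $M/N\to\infty$ and $v_M\to v>0$. There are finitely supported priors on $\Omega$ under which, for every $t\ge0$,
\[
\max_\w\Prob\big(|T_\w|\le t\mid\X\big)\le\Prob\big(\sqrt v\,|G|\le t\big)+o_P(1).
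\]
Consequently, $\liminf Q_q^*\ge v\chi^2_q$ for every $q\in(0,1)$. Also $\liminf\inf_\W\sup_\omega\E_\omega\ell(|T_\W|)\ge\E\ell(\sqrt v|G|)$ for every continuous nondecreasing $\ell\ge0$.
\end{proposition}

\begin{proof}
In this proof norms and inner products are those of $L_2(P)$, and we may take $M$ to be an integer. Choose $\omega_1,\ldots,\omega_M$ one after another. Let $K_j$ be the span of the mean functions of $\omega_1,\ldots,\omega_{j-1}$. Since $\dim K_j\le M$, we can choose $\omega_j$ with $r_{\omega_j}(K_j)\ge v_M-1/N$. Let $\pi$ be uniform on this list.

Let $b_j:=\dist(f_{\omega_j},K_j)\le1$. Let $z_j$ be the component of $f_{\omega_j}$ orthogonal to $K_j$, scaled to unit length, or zero if $b_j=0$. The nonzero $z_j$ are orthonormal. For a space $L$ of dimension at most $m$, with orthogonal projection $\Pi$,
\[
\dist(f_{\omega_j},L)\ge\ip{f_{\omega_j}-\Pi f_{\omega_j}}{z_j}\ge b_j-\|\Pi z_j\|,
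\qquad
\sum_j\|\Pi z_j\|^2\le m .
\]
The first inequality gives $r_{\omega_j}(L)\ge r_{\omega_j}(K_j)-2\|\Pi z_j\|$. Averaging over $j$ and using the second,
\begin{equation}\label{eq:greedy}
\E_\pi\big(v_M-N^{-1}-r_\omega(L)\big)_+\le2\sqrt{m/M}.
\end{equation}

It suffices to prove the first claim along a further subsequence of any given subsequence. By Lemma~\ref{lem:cut} we may thus choose $m$ so that Equation~\ref{eq:cut} holds and $m/M\to0$. Equation~\ref{eq:greedy} with $L=L_m$ gives $\E_\pi(v-\sigma_\omega^2)_+\to0$. Fix $\epsilon>0$. By Theorem~\ref{thm:conv}, with probability tending to one, every $\w$ satisfies
\[
\Prob\big(|T_\w|\le t\mid\X\big)\le\Prob\big(|I_\w+\sigma G|\le t+\epsilon\mid\X\big)+2\epsilon\le\Prob\big(\sigma|G|\le t+\epsilon\big)+2\epsilon .
\]
The second inequality holds because $I_\w$ is a constant given $\X$ and $\omega$, and the normal law is symmetric and unimodal. The upper limit of the last probability is at most $\Prob(\sqrt v|G|\le t+\epsilon)$. Letting $\epsilon\to0$ proves the first claim.

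Given $\X$, a design is independent of $\omega$ and of the noise. Hence every sequence of designs satisfies
\[
\limsup\E_\pi\Prob_\omega(|T_\W|\le t)\le\Prob(\sqrt v|G|\le t).
\]
If $t^2<v\chi^2_q$, the right side is less than $q$. For large $N$ some $\omega$ then has $Q_q(\W,\omega)\ge t^2$, which proves the claim about quantiles. The claim about losses follows from Fatou's lemma and the identity $\E\ell(|T|)=\ell(0)+\int_0^\infty\Prob(|T|>t)\,d\ell(t)$.
\end{proof}

\subsection{The Upper Bound}

We use the sub-Gaussian theorem of \citet{Harshaw}. Given Euclidean vectors $\boldsymbol b_1,\ldots,\boldsymbol b_k$ of norm at most one, the Gram--Schmidt walk returns signs $U_j$ such that
\begin{equation}\label{eq:gsw}
\E\exp\Big(\sum_jU_j\,\boldsymbol b_j^\top\boldsymbol y\Big)\le\exp\big(\|\boldsymbol y\|^2/2\big)\qquad\text{for all }\boldsymbol y .
\end{equation}
In particular, the sum in the exponent has mean zero, variance at most $\|\boldsymbol y\|^2$ and fourth moment at most $C\|\boldsymbol y\|^4$. In this section $C$ denotes absolute constants.

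\begin{proposition}\label{prop:upper}
Suppose that $\dim L\le m=o(N)$ and $\limsup\sup_\omega r_\omega(L)\le v$. Under $D(L)$, $\limsup\sup_\omega Q_q(\W,\omega)\le v\chi^2_q$ for every $q\in(0,1)$. Also $\limsup\sup_\omega\E_\omega\ell(|T_\W|)\le\E\ell(\sqrt v|G|)$ for every loss as in Corollary~\ref{cor:exact}.
\end{proposition}

\begin{proof}
Consider a batch of $k$ couples, and let $\boldsymbol d$ have entries $d_j:=V_{2j-1}-V_{2j}$. Then $\E d_j^2\le2$ and $\E d_j^4\le16$. The batch contributes $\xi:=\sum_jU_jd_j$ to $\sqrt N\,T_\W$. The $j$th row of $\Pi$ has squared norm $\Pi_{jj}$, so the vectors $\boldsymbol b_j=(\sqrt{1-\eta}\,\boldsymbol e_j,\ \eta^{-1/2}\boldsymbol c_j)$ have norm at most one.

Let $\mathcal H:=\{j:\Pi_{jj}>\eta^2\}$. It has at most $m/\eta^2$ elements, because $\Pi$ has trace at most $m$. Define $\boldsymbol z$ by $z_j:=d_j-\boldsymbol c_j^\top\boldsymbol d$. It agrees with $\boldsymbol d-\Pi\boldsymbol d$ outside $\mathcal H$ and with $\boldsymbol d$ on $\mathcal H$. The vector $\boldsymbol y=(\boldsymbol z/\sqrt{1-\eta},\ \sqrt\eta\,\boldsymbol d)$ satisfies $\boldsymbol b_j^\top\boldsymbol y=d_j$. Given the covariates and responses, Equation~\ref{eq:gsw} therefore shows that $\xi$ is centered with variance at most
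\[
\frac1{1-\eta}\Big(\|\boldsymbol d-\Pi\boldsymbol d\|^2+\sum_{j\in\mathcal H}d_j^2\Big)+\eta\|\boldsymbol d\|^2 .
\]
Comparing $\Pi\boldsymbol d$ with the differences of the best predictor in $L$ gives $\E\|\boldsymbol d-\Pi\boldsymbol d\|^2\le2k\,r_\omega(L)$. The Cauchy--Schwarz inequality gives $\E\sum_{j\in\mathcal H}d_j^2\le4\sqrt{mk}/\eta$. The batches are independent, and their sizes satisfy $\sum k=n$ and $\sum\sqrt k\le\sqrt{Bn}$. Since $\eta\le1/2$ and $mB/N\le2\eta^4$,
\[
\E_\omega T_\W^2\le r_\omega(L)+3\eta+6\eta^{-1}\sqrt{mB/N}\le r_\omega(L)+12\eta .
\]

Taking $\boldsymbol y=(\boldsymbol d/\sqrt{1-\eta},\ \boldsymbol 0)$ instead gives $\E\xi^4\le C\E\|\boldsymbol d\|^4\le Ck^2$. As $k\le N/B$, it follows that $\E_\omega T_\W^4\le C$, and that the sum of $\E|\xi/\sqrt N|^3$ over the batches is at most $CB^{-1/2}$. Now $\eta\to0$ and $B\to\infty$. By Equation~\ref{eq:lyapunov}, along any sequence of $\omega$'s, every subsequence of $T_\W$ has a further subsequence that converges in law to $\mathcal N(0,v')$ for some $v'\in[0,v]$. The $q$-quantile of $T_\W^2$ then converges to $v'\chi^2_q$. The expected loss converges as well, because the fourth moments are bounded.
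\end{proof}

\subsection{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:exact}}

Corollary~\ref{cor:exact} combines Propositions~\ref{prop:lower} and~\ref{prop:upper}; its lower bounds are trivial if $v=0$.

Suppose that Theorem~\ref{thm:minimax} fails for some $q$ and $\epsilon$. Then for each integer $A$ there is a problem with $N\ge A$ that violates one of the two inequalities. Pass to a subsequence along which the same inequality fails and both $v_{AN}$ and $v_{N/A}$ converge.

If the first inequality fails, let $v:=\lim v_{AN}$. Then $v\ge\epsilon$ and $\limsup Q_q^*\le(v-\epsilon)\chi^2_q$, contrary to Proposition~\ref{prop:lower} with $M=AN$. If the second fails, let $v:=\lim v_{N/A}$, so that $\liminf Q_q^*\ge(v+\epsilon)\chi^2_q$. Choose $L$ of dimension at most $N/A$ with $\sup_\omega r_\omega(L)\le v_{N/A}+1/N$. This contradicts Proposition~\ref{prop:upper}. \qed

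\subsection{Proof of Theorem~\ref{thm:glm}}

Rescale so that Assumption~\ref{ass:moment} holds. We use two standard facts. The function $H_j(\theta^\top x)$ is orthogonal to all polynomials of degree less than $j$, and $\E[H_j(\theta^\top X)H_j(\theta'^\top X)]=(\theta^\top\theta')^j$ for unit vectors $\theta$ and $\theta'$.

\emph{Part (a).} The space $\mathcal P_J$ of polynomials of degree at most $J$ has dimension at most $(p+1)^J=o(N)$, and $\sup_\omega r_\omega(\mathcal P_J)=\gamma_J$. Choose $M$ with $M/N\to\infty$ and $M/p^{J+1}\to0$. By Corollary~\ref{cor:exact} and the monotonicity of $v_m$, it suffices to show that $v_M\ge\gamma_J-o(1)$.

Fix a specification and a space $L$ of dimension at most $M$. Write $L+\mathcal P_J$ as the orthogonal sum of $\mathcal P_J$ and a space $L'$ of dimension at most $M$, and let $\Pi$ be the projection on $L'$. With $k_\theta(x):=\sum_{j>J}c_jH_j(\theta^\top x)$,
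\[
r_\omega(L)\ge\rho+\sum_{j>J}c_j^2-\|\Pi k_\theta\|^2 .
\]
Let $\theta$ and $\theta'$ be independent and uniform on the sphere, and let $\mathcal C:=\E[k_\theta\otimes k_\theta]$. Then $\E\|\Pi k_\theta\|^2=\operatorname{tr}(\Pi\mathcal C)\le\sqrt M\,\|\mathcal C\|_{\mathrm{HS}}$, where the Hilbert--Schmidt norm satisfies
\[
\|\mathcal C\|_{\mathrm{HS}}^2=\E\Big(\sum_{j>J}c_j^2(\theta^\top\theta')^j\Big)^2\le\E(\theta^\top\theta')^{2J+2}\le\frac{(2J+1)!!}{p^{J+1}} .
\]
Hence $v_M\ge\gamma_J-\{(2J+1)!!\,M/p^{J+1}\}^{1/2}$, as required.

\emph{Part (b).} Under BCRD, $T_\W$ has the law of $N^{-1/2}\sum_{j\le n}(V_{2j-1}-V_{2j})$. Its variance is $\operatorname{Var}V=\rho+\sum_{j\ge1}c_j^2$, so Equation~\ref{eq:lyapunov} gives the limit $\gamma_0\chi^2_q$.

As observed by \citet{KKA}, a block design can be generated by pairing subjects at random within blocks and then randomizing within pairs. We may therefore consider PM with a pairing that is any function of $\X$ and of independent random numbers. Fix a specification and draw $\theta$ uniformly from the sphere. Given everything except the coin flips within pairs, $T_\W$ is a sum of independent signs. Its largest coefficient is $o_P(1)$, and its variance is
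\[
\frac1N\sum_i\bar V_i^2-\frac2N\sum_{\text{pairs }\{i,i'\}}\bar V_i\bar V_{i'},\qquad\bar V_i:=V_i-c_0 .
\]
The first term converges in probability to $\operatorname{Var}V$. We show that the second is $o_P(1)$.

Let $g(y):=\E[\bar V\mid\theta^\top X=y]$. Given $\X$, $\theta$ and the pairing, the products $\bar V_i\bar V_{i'}$ are independent with means $g(\theta^\top X_i)g(\theta^\top X_{i'})$. The sum of their conditional variances has expectation at most $\sum_i\E\bar V_i^4=O(N)$. So we may replace the products by their means.

Next approximate $g$, in $L_2$ of the standard normal law, by a bounded continuous function with mean zero. By the Cauchy--Schwarz inequality and the law of large numbers, this changes the average over pairs by an arbitrarily small amount, whatever the pairing. So we may assume that $g$ is bounded and continuous, with mean zero.

Since $N\le p^{J+1}$ eventually, Bernstein's inequality and a union bound show that, with probability tending to one, every $X_i^\top X_{i'}/p$ is within $p^{-1/4}$ of $1\{i=i'\}$. Write $\theta=\xi/\|\xi\|$ with $\xi$ standard Gaussian, so that $\|\xi\|/\sqrt p\to1$ in probability. On the above event and given $\X$, the values $\theta^\top X_i$ of any four distinct subjects converge in law to independent standard normals, uniformly over the choice of subjects. The products belonging to two different pairs therefore have cross moment $o(1)$ uniformly, and the conditional second moment of the average over pairs tends to zero.

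By Equation~\ref{eq:lyapunov}, $T_\W$ converges in law to $\mathcal N(0,\operatorname{Var}V)$ when $\theta$ is uniform. If $t^2<\chi^2_q\operatorname{Var}V$, then for large $N$ some $\theta$ has $\Prob(T_\W^2\le t^2)<q$, so that its $q$-quantile is at least $t^2$. Taking the supremum over $t$ and over specifications completes the proof. \qed

\end{document}
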